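# Shadow-score auctions with private reliability and general execution problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller auctions one object to bidders with independent private values and must motivate executors who prepare before the winner is known. Vaccari (2026) shows that a shadow-score auction is optimal with regular values, public execution parameters, one executor, and strict feasibility. I remove these four restrictions. Values may have any positive densities on bounded intervals, execution may depend on the winner's privately known reliability, and there may be $m$ jointly feasible execution constraints. Among Bayesian mechanisms whose bidder payments do not depend on execution outcomes, an optimum exists. It can be implemented in dominant strategies by a lottery over at most $m+1$ auctions with the same ironed shadow scores, and this bound is tight. I then let payments depend on observations of reliability, assuming smooth regular values, reliability independent of values, affine execution parameters, and strict feasibility. Two observations bring the seller arbitrarily close to her payoff under public reliability. When the lowest values are excluded, one observation suffices for all execution technologies exactly when virtual values are convex.

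## 1 Introduction

An authority that awards a concession often has to put inspectors in place before it knows who will hold the concession. What their preparation achieves depends on the winning firm, and the firm usually knows more about this than the authority does. The authority must then screen bidders and motivate inspectors without knowing which award would make the inspectors easiest to motivate.

Vaccari (2026, Theorem 1) solves this problem when execution parameters are public. The optimal auction adds to each virtual value the shadow value of the executor's incentive constraint. That theorem assumes regular values, one executor with binary effort, strict feasibility, and existence of an optimum. For private reliability, the same paper considers mechanisms that ignore reliability reports and describes their optimum as the solution of a constrained program.

This paper asks which of these restrictions shadow scoring needs. The analysis has three main results.

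First, shadow scoring needs none of them. Theorem 1 covers irregular values, private reliability correlated with a bidder's own value, and any finite number of execution constraints. It assumes feasibility, proves existence, and optimizes over all Bayesian mechanisms whose bidder payments do not depend on execution outcomes. Bids select the winner, and the winner's reliability report selects the execution contract. The score therefore contains the expectation of the shadow value, rather than the shadow value at expected parameters. Ignoring reliability reports can be strictly suboptimal.

Second, when reliability is independent of values, constant handicaps suffice for any execution problem that depends only on the winner, its reliability, and the contract (Theorem 2). This includes continuous effort with no first-order approach.

Third, the seller can sometimes avoid the entire cost of private reliability by tying the winner's payment to performance. Theorem 3 determines when, in strictly feasible environments with smooth regular values, independent reliability, and affine execution parameters. With one observation of performance, the answer depends on the curvature of virtual values. With two, the cost can always be made arbitrarily small.

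Section 2 sets out the model. Section 3 contains the first two results, and Section 4 contains the third and an example. Section 5 concludes. All proofs are in the Appendix.

### 1.1 Related literature

The model and the shadow-score idea are due to Vaccari (2026). Lemma 1 below is essentially his bunching result (Proposition 3). Bu et al. (2026) also combine auctions with incentive contracts, but their hidden effort is exerted by bidders.

The tools behind Theorem 1 come from the literature on optimal and reduced-form auctions. Ironing is due to Myerson (1981). Manelli and Vincent (2010) prove the equivalence of Bayesian and dominant-strategy implementation. Andreyanov, Krasikov, and Suzdaltsev (2026) show that extreme reduced forms are those of score allocations; I prove directly the finite-dimensional decomposition needed here, with contracts included. Bounding randomization by the number of side constraints is a familiar argument (see Nikzad, 2022). Zhang (2026) irons under one side constraint in symmetric procurement with unverifiable quality. Theorem 1 adds a second private characteristic that cannot affect its owner's chance of winning but can guide a third party's contract.

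Theorem 2 is related to Pai and Vohra (2012), where a target winning probability leads to a flat subsidy. Its proof uses the dual problem of semi-discrete transport (Aurenhammer, Hoffmann, and Aronov, 1998).

Section 4 builds on screening with ex post information (Riordan and Sappington, 1988; McAfee and Reny, 1992; Porter et al., 2002) and on the link between truthfulness and convexity (Savage, 1971; Rochet, 1987). The closest antecedent is Chaturvedi and Martínez-de-Albéniz (2011). In a procurement model with exogenous supply risk, they find that private reliability earns no rent when it is independent of cost. The positive half of Theorem 3(ii) is a counterpart of their finding. Cowgill (2026) screens an expert's beliefs and stakes jointly with state-contingent payments, and Azrieli et al. (2025) study what can be elicited from several observations. The contribution of Theorem 3 is to locate the exact boundary for the shadow-score auction, including a strict loss beyond it, and to show that a second observation removes the loss.

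## 2 Environment

A seller offers one indivisible object to risk-neutral bidders $N=\{1,\dots,n\}$. Index $0$ stands for no sale. Bidder $i$ privately knows
$$t_i=(v_i,a_i)\in T_i=[\underline v_i,\overline v_i]\times A_i,$$
where $v_i$ is its value and $a_i$ is its *reliability*, an element of a compact metric space. Its payoff is its value if it wins, minus its payment.

Types are independent across bidders. The value $v_i$ has distribution $F_i$ and density $f_i>0$. The joint law of $v_i$ and $a_i$ is otherwise unrestricted. The virtual value
$$\varphi_i(v)=v-\frac{1-F_i(v)}{f_i(v)}$$
is integrable but need not be monotone.

The seller first commits to a mechanism. Executors then choose hidden efforts, types are realized, and the auction takes place. As in Vaccari's theorem, I fix the effort profile that the seller wishes to induce.

After a sale to $i$, the mechanism gives the executors a contract $w$ from a nonempty compact metric space $W_i$. This yields the seller a net execution payoff $G_i(t_i,w)$ and generates incentives $D_i(t_i,w)\in\mathbb R^m$. Both functions are bounded, Borel in $t_i$, and continuous in $w$. No sale yields neither payoff nor incentives. The effort profile is induced when expected incentives are at least $\psi\in\mathbb R^m$ in every coordinate.

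The leading case is the *binary model*:
$$m=1,\qquad W_i=[0,B_i],\qquad G_i=g_i(a_i)-\sigma_i(a_i)w,\qquad D_i=\Delta_i(a_i)w .$$
Here $w$ is a success bonus, $g_i$ is the direct execution payoff, $\sigma_i$ is the success probability under effort, and $\Delta_i$ is the effect of effort on that probability. Vaccari's theorem concerns this model with each $A_i$ a singleton.

The general model also covers teams with finitely many actions. Each coordinate then represents one executor's deviation, $D_i$ is the expected utility of pay lost by deviating, and $\psi$ is the effort cost saved. Many outcomes, shared bonus budgets, and risk aversion with separable effort costs are all allowed.

A mechanism maps reports of $t=(t_1,\dots,t_n)$ into payments and a lottery over winners and contracts. Rules are Borel and interim payments are integrable. Until Section 4, bidder payments do not depend on execution outcomes.

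Let $x_j(t)$ be the probability of selecting index $j$, and let $X_i(t_i)=\mathbb E[x_i(t)\mid t_i]$. Let $\nu_i(t_i)$ be the law of the contract given $t_i$ and a sale to $i$. The virtual payoff and the expected incentives are
$$\Pi=\sum_{i\in N}\mathbb E\Big[X_i\Big(\varphi_i+\int G_i\,d\nu_i\Big)\Big],\qquad I=\sum_{i\in N}\mathbb E\Big[X_i\int D_i\,d\nu_i\Big].$$

A mechanism is *truthful* if it is Bayesian incentive compatible and interim individually rational. The seller maximizes expected revenue plus execution payoff over truthful mechanisms with $I\ge\psi$. The problem is *feasible* if such a mechanism exists. It is *strictly feasible* if one satisfies all $m$ inequalities strictly.

## 3 Private reliability and shadow scores

### 3.1 Ranking auctions

The first step records what bidder incentives imply.

**Lemma 1.** *In every truthful mechanism there are nondecreasing functions $y_i$ with $X_i(t_i)=y_i(v_i)$ almost surely. Revenue is at most $\sum_i\mathbb E[\varphi_iy_i]$, so the seller's payoff is at most $\Pi$. Equality holds when the lowest values receive zero utility.*

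The lemma restricts winning probabilities but leaves contracts free. A *ranking auction* exploits this freedom. It specifies a constant $\tau_0$ and nondecreasing, possibly infinite, functions $\tau_i(v_i)$. It selects the index with the largest $\tau_j$, resolving ties toward the smallest index. The winner pays its critical value, the infimum of the values with which it would win. The contract is drawn from a law $\nu_i(t_i)$ that depends on the winner's full report.

Truth-telling is a dominant strategy in a ranking auction, and the seller's payoff is $\Pi$. A bidder is indifferent among reliability reports, since they affect neither its allocation nor its payment.

To define scores, recall Myerson's (1981) ironing. For an integrable function $s(v_i)$, let $\Phi(u)=\int_0^u s(F_i^{-1}(z))\,dz$, and let $\bar\Phi$ be its lower convex envelope. The ironed function is $\bar s(v)=\bar\Phi'(F_i(v))$, using right derivatives except at the upper endpoint. It is nondecreasing and integrable. For every bounded nondecreasing $y$,
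$$\mathbb E[sy]\le\mathbb E[\bar sy],\quad\text{with equality if $y$ is a function of $\bar s$.}\tag{1}$$

For weights $(\alpha,\lambda)\in\mathbb R\times\mathbb R^m$, define the execution value
$$\chi_i(t_i)=\max_{w\in W_i}\{\alpha G_i(t_i,w)+\lambda\cdot D_i(t_i,w)\}.\tag{2}$$
The *shadow score* $S_i(v_i)$ is the ironed version of
$$\alpha\varphi_i(v_i)+\mathbb E[\chi_i(t_i)\mid v_i].$$
Set $S_0=0$ and $H(\alpha,\lambda)=\mathbb E[\max_{0\le j\le n}S_j]$.

**Lemma 2.** *For all $(\alpha,\lambda)$, every truthful mechanism satisfies $\alpha\Pi+\lambda\cdot I\le H(\alpha,\lambda)$, and some ranking auction attains the bound. In any mechanism attaining it, almost surely the selected index has the highest score and the contract solves (2).*

The next lemma replaces the assumption that an optimum exists.

**Lemma 3.** *The set $Z\subset\mathbb R^{1+m}$ of pairs $(\Pi,I)$ generated by ranking auctions is compact. The set generated by all truthful mechanisms is its convex hull.*

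### 3.2 The optimal mechanism

A *shadow-score auction* for $(\alpha,\lambda)$ selects an index with the highest $S_j$ and uses a ranking $\tau$ to break ties. It charges critical values and draws the contract from the solutions of (2) at the winner's report.

**Theorem 1.** *Suppose the problem is feasible. There are $\alpha\in\{0,1\}$ and $\lambda\in\mathbb R^m_+$, not both zero, for which (i) and (ii) hold. Under strict feasibility, $\alpha=1$.*

*(i) **Optimal score allocation.** An optimal mechanism exists, and its payoff is*
$$\inf_{\mu\in\mathbb R^m_+}\{H(1,\mu)-\mu\cdot\psi\}.$$
*Every optimal mechanism has $\lambda\cdot(I-\psi)=0$. Almost surely, it selects an index with the highest score and a contract solving (2).*

*(ii) **Implementation.** A lottery over at most $m+1$ shadow-score auctions for $(\alpha,\lambda)$ is optimal. Each is dominant-strategy incentive compatible and ex post individually rational. One auction suffices if $S_0,\dots,S_n$ are almost surely distinct.*

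*(iii) **Tightness.** For each $m\ge1$, there is a strictly feasible environment in which no lottery over $m$ deterministic monotone allocation rules is optimal.*

The auctions in the lottery differ only in how they break ties among winners and among contracts. The case $\alpha=0$ arises only on the boundary of feasibility. Scores then measure incentives alone, and the seller's payoff governs the tie-breaking.

Vaccari's theorem follows by taking the strictly feasible binary model with public parameters and strictly increasing $\varphi_i$. The score is $\varphi_i+g_i+B_i(\lambda\Delta_i-\sigma_i)^+$, ties have probability zero, and a random bonus can be replaced by its mean. With private parameters, the same model gives the following rule.

**Corollary 1.** *In a strictly feasible binary model, the optimal score is the ironed version of*
$$\varphi_i(v_i)+\mathbb E\big[g_i(a_i)+B_i(\lambda\Delta_i(a_i)-\sigma_i(a_i))^+\mid v_i\big].$$
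*The bonus is $B_i$ when the winner reports $\lambda\Delta_i>\sigma_i$, and zero when it reports $\lambda\Delta_i<\sigma_i$.*

The posterior score of Vaccari (2026, Proposition 4) takes the conditional expectation before the positive part. Corollary 1 reverses the order, because the winner can tell the seller where a bonus would be wasted. Section 4.3 shows that the gain can be strict. In particular, Corollary 6 of that paper requires the restriction, explicit in its Proposition 4, that mechanisms ignore reliability reports.

### 3.3 Arbitrary execution problems

With a continuum of efforts there may be infinitely many constraints and no multiplier. Scoring remains sufficient if reliability is independent of values, as it is when reliability is public.

A *handicap auction* specifies a nonempty set $J\subseteq\{0,\dots,n\}$ and constants $(c_j)_{j\in J}$. It selects a maximizer of $\bar\varphi_j+c_j$ over $J$, where $\bar\varphi_0=0$. Ties follow a priority order drawn before bidding. The winner pays its critical value, and its reliability report determines the law of the contract.

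**Theorem 2.** *Suppose $v_i$ and $a_i$ are independent for each $i$, and let the $W_i$ be any standard Borel spaces. For every truthful mechanism, some handicap auction raises at least as much revenue and generates the same joint law of the winner, the winner's reliability, and the contract. If all $\varphi_i$ are strictly increasing, the revenue gain is strict unless the two allocations agree almost surely.*

Consider any execution problem whose payoffs depend on the auction only through those three variables. Executors act before types are realized, so the replacement preserves the expected execution payoffs from every effort profile. It therefore preserves the equilibria of their game. The seller can restrict attention to handicap auctions whatever the action sets, costs, and risk attitudes.

Independence cannot be dropped. In the environment used to prove Theorem 1(iii), values are regular and no single threshold is optimal.

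## 4 When private reliability is costless

By Lemma 1, a more reliable bidder cannot win more often than a less reliable one with the same value. Verifiable success offers a way around this restriction, since the winner can be asked to post a performance bond.

### 4.1 The public benchmark

The following assumption applies throughout this section.

**Assumption 1.** *For each bidder $i$:*

*(a) $\varphi_i$ is twice continuously differentiable, with $\varphi_i'>0$, on $[\underline v_i,\overline v_i]$;*

*(b) $a_i$ is independent of $v_i$, and $A_i\subset\mathbb R^d$ is compact and convex;*

*(c) $G_i$ and $D_i$ do not depend on $v_i$ and are affine in $a_i$, with coefficients continuous in $w$.*

*In addition, some allocation and contract rule has $I>\psi$ in every coordinate.*

An *observation* is a verifiable random vector $Y\in\mathbb R^d$ with finitely many values. Under the target effort, its law is affine in the winner's reliability $a_i$ and its mean is $a_i$. In the binary model with $a_i=\sigma_i$, the success indicator is an observation. Part (c) then holds, for instance, if the success probability without effort is public and $g_i$ is affine.

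Let $V_k$ be the supremum of the seller's payoff when bidder payments may depend on $k$ conditionally independent observations. The technology $(W_i,G_i,D_i)$ is held fixed. Bidders have unlimited liability. Their incentive and participation constraints, including dominance, are evaluated in expectation over observations under the target effort.

Let $V_{\rm pub}$ be the value when the seller sees reliabilities at the auction stage. She can then replace contingent payments by their expectations, so $V_0\le V_1\le V_2\le V_{\rm pub}$.

For $\lambda\ge0$, define
$$h_i(a)=\max_{w\in W_i}\{G_i(a,w)+\lambda\cdot D_i(a,w)\},\qquad S_i^*=\varphi_i(v_i)+h_i(a_i),\qquad S_0^*=0 .$$
Let $M_i=\max_{j\ne i}S_j^*$, where the maximum includes $j=0$. Extend $\varphi_i^{-1}$ continuously by constants outside the range of $\varphi_i$. The critical price and the interim rent are
$$p_i(a,M)=\varphi_i^{-1}(M-h_i(a)),\qquad U_i^*(v,a)=\mathbb E\big[(v-p_i(a,M_i))^+\big].$$
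Let $x^*$ sell to $i$ exactly when $v_i>p_i(a_i,M_i)$.

**Lemma 4.** *There are $\lambda\ge0$ and contract rules attaining the $h_i$ such that $x^*$ satisfies $I\ge\psi$ and $\lambda\cdot(I-\psi)=0$. For any such choice, $x^*$ with prices $p_i$ is optimal under public reliability, and $V_{\rm pub}=\mathbb E[\max_jS_j^*]-\lambda\cdot\psi$.*

Fix such a choice. Say that *the lowest values are excluded* if
$$\varphi_i(\underline v_i)+h_i(a)\le0\quad\text{for all $i$ and all $a\in A_i$.}\tag{3}$$

### 4.2 Performance bonds

The next theorem determines how many observations the seller needs to reach the benchmark.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(i) **One observation.** If every $U_i^*$ is convex on $T_i$, then $V_1=V_{\rm pub}$ and the value is attained. If some $U_i^*$ is not convex and $a_i$ has support $A_i$, then $V_1<V_{\rm pub}$.*

*(ii) **Convex virtual values.** If (3) holds and every $\varphi_i$ is convex, one observation suffices to attain $V_{\rm pub}$ in dominant strategies. Conversely, take any value distributions satisfying Assumption 1(a) with some $\varphi_i$ not convex. There is a binary model with these distributions, satisfying Assumption 1 and (3), in which $V_1<V_{\rm pub}$.*

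*(iii) **Two observations.** $V_2=V_{\rm pub}$, and dominant-strategy mechanisms approach this value. If (3) holds, one of them attains it.*

Under (3), a winner that reports reliability $a$ pays
$$p_i(a,M_i)-\beta_i(a,M_i)\cdot(Y-a)+L_i\,(Y-a)\cdot(Y'-a),\tag{4}$$
where $Y,Y'$ are the observations and $\beta_i,L_i$ are given in the proof. The last two terms have mean zero under a truthful report, so they cost the seller nothing. When $\varphi_i$ is convex, $L_i=0$ and the second observation is unnecessary.

The reason is that $h_i$ is a maximum of affine functions, and hence convex. Convex virtual values then make the critical price concave in reliability, and a concave price is the lower envelope of a menu of linear bonds. A second observation lets the seller add curvature to the menu.

Regularity does not imply the convexity condition. On a bounded interval, every density proportional to $e^{-\gamma v}$ satisfies Assumption 1(a), but its virtual value is convex exactly when $\gamma\ge0$.

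### 4.3 A two-bidder example

Consider the binary model with two bidders and values uniform on $[0,1]$. Independently of values, $a_i=\sigma_i$ equals $1/2$ or $1$ with equal probability. Let $A_i=[1/2,1]$, $\Delta_i=a_i-1/2$, $g_i=0$, $B_i=B>0$, and $\psi=\kappa B/2$. Effort requires a bidder with $a_i=1$ to win with probability at least $\kappa$.

**Proposition 1.** *Let $\kappa\in(3/8,1/2]$, $r=\sqrt{1-2\kappa}$, and $R=\frac13+r^2-\frac43r^3$.*

*(i) The best mechanism that uses neither reliability reports nor observations yields $R-\frac32\kappa B$.*

*(ii) $V_0=R-\kappa B$.*

*(iii) Let $\delta\in(0,1/2]$ solve $3\delta-\delta^2=4\kappa-\frac32$. Then*
$$V_1=V_{\rm pub}=\tfrac5{12}-\tfrac34\delta^2+\tfrac13\delta^3-\kappa B>V_0 .$$

*For $\kappa\in(1/2,11/16]$, the formula for $V_1$ still holds, while effort cannot be induced without contingent bidder payments.*

Asking the winner about reliability saves one third of the bonus bill. Bonds also let the seller favor reliable bidders. At $\kappa=1/2$, this raises revenue from $1/3$ to about $0.395$.

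## 5 Concluding remarks

Shadow scoring remains optimal with irregular values, several executors, and private reliability. Without contingent bidder payments, reliability reports should determine contracts while bids determine the winner. With contingent payments, Theorem 3 identifies when reliability can also enter the ranking at no cost.

Two questions remain open here. The results require execution to depend on the winner alone, so they do not cover externalities from losing bidders. And when one observation is insufficient, Theorem 3 proves a strict loss but does not describe the best mechanism.

## Appendix A. Proofs

I use two published facts, in addition to standard measurable selection.

**Fact 1** (Warga, 1972, Theorem IV.2.1). Let $T$ and $O$ be compact metric spaces, with a nonatomic probability on $T$. Every sequence of Borel probability kernels $\nu^k$ from $T$ to $O$ has a subsequence and a limit kernel $\nu$ such that $\mathbb E\int f\,d\nu^k\to\mathbb E\int f\,d\nu$ for every bounded $f(t,o)$ that is Borel in $t$ and continuous in $o$.

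**Fact 2** (Rockafellar, 1970, Theorem 10.8). If finite convex functions on a relatively open convex subset of Euclidean space have finite limits on a dense subset, they converge everywhere on the set to a finite convex function.

### A.1 Shadow scores

**Proof of Lemma 1.** Let $P_i$ be the interim payment, and put
$$U(v)=\sup_{t_i'}\{vX_i(t_i')-P_i(t_i')\}.$$
This function is convex and 1-Lipschitz. Each type $(v,a)$ attains the supremum by reporting truthfully, so $X_i(v,a)$ is a subgradient of $U$ at $v$. Outside a countable set of values, it equals $U'(v)$ for every $a$. Let $y_i$ be a nondecreasing version of $U'$. Integration by parts gives
$$\mathbb E[P_i]=\mathbb E[v_iy_i-U(v_i)]=\mathbb E[\varphi_iy_i]-U(\underline v_i).$$
Individual rationality gives $U(\underline v_i)\ge0$. ∎

**Proof of Lemma 2.** Using (2), Lemma 1, and (1) in that order,
$$
\begin{aligned}
\alpha\Pi+\lambda\cdot I&\le\sum_i\mathbb E[X_i(\alpha\varphi_i+\chi_i)]
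=\sum_i\mathbb E\big[y_i(\alpha\varphi_i+\mathbb E[\chi_i\mid v_i])\big]\\
&\le\mathbb E\sum_{j=0}^nx_jS_j\le H(\alpha,\lambda).
\end{aligned}
$$
Equality in the first and last inequalities gives the stated necessary conditions.

For attainment, take $\tau_j=S_j$ and a Borel selection from the solutions of (2). Then $y_i$ is a nondecreasing function of $S_i$, so all three inequalities are equalities. ∎

**Proof of Lemma 3.** I first normalize rankings so that ties cannot appear in a limit. Given a ranking auction, order the pairs $(i,v)$, together with a single element for the seller, by $\tau$. Resolve ties in favor of the smaller index and then the larger value. Call this total order $\prec$, and define
$$\rho_i(v)=\sum_{j\in N}\Pr\big((j,v_j)\prec(i,v)\big)\in[0,n].$$
Define the constant $\rho_0$ in the same way. For $i\in N$ and $v'>v$,
$$\rho_i(v')-\rho_i(v)\ge F_i(v')-F_i(v)>0.\tag{5}$$
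Hence the variables $\rho_i(v_i)$ are independent and atomless, and $\rho_0,\dots,\rho_n$ are almost surely distinct. Since $\rho$ weakly preserves $\prec$, ranking by $\rho$ reproduces the allocation almost surely.

Now take a sequence of ranking auctions, normalized as $\rho^k$, with contract rules $\nu_i^k$. By Helly's selection theorem, a subsequence of $\rho^k$ converges pointwise to a ranking $\rho$. The limit satisfies (5), so its ties have probability zero. The allocations $x^k$ therefore converge almost surely to the allocation $x$ of $\rho$.

By Fact 1, pass to a further subsequence along which each $\nu_i^k$ converges to some $\nu_i$. Since $\varphi_i$ is integrable and $G_i,D_i$ are bounded, replacing $x^k$ by $x$ changes $(\Pi,I)$ by a vanishing amount. Fact 1, applied to $X_iG_i$ and $X_iD_i$, then shows that $(\Pi,I)$ converges to the pair generated by $(\rho,\nu)$. Thus $Z$ is compact.

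The set $\operatorname{conv}Z$ is compact, and by Lemma 2 its support function is $H$. The same lemma and separation place the pair $(\Pi,I)$ of every truthful mechanism in $\operatorname{conv}Z$. Conversely, every lottery over ranking auctions is truthful. ∎

**Proof of Theorem 1.** *Part (i).* Let $K=\operatorname{conv}Z$. By feasibility and Lemma 3, some $(\Pi^*,I^*)$ maximizes $\Pi$ on $K\cap\{I\ge\psi\}$. A lottery over ranking auctions generates this pair and earns $\Pi^*$. It is optimal by Lemma 1. Since $K$ is compact and convex, the minimax theorem gives
$$\Pi^*=\max_K\inf_{\mu\ge0}\{\Pi+\mu\cdot(I-\psi)\}=\inf_{\mu\ge0}\{H(1,\mu)-\mu\cdot\psi\}.$$

The set $K$ is disjoint from the open convex set on which $\Pi>\Pi^*$ and $I>\psi$ in every coordinate. Separation gives a nonzero $(\alpha,\lambda)\ge0$ with
$$\alpha\Pi+\lambda\cdot I\le\alpha\Pi^*+\lambda\cdot\psi\quad\text{on }K.\tag{6}$$
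If $\alpha>0$, rescale so that $\alpha=1$. Under strict feasibility, (6) rules out $\alpha=0$.

Every optimal mechanism has $\Pi=\Pi^*$ and $I\ge\psi$. It therefore satisfies (6) with equality, so $\lambda\cdot(I-\psi)=0$ and it attains $H(\alpha,\lambda)$. Lemma 2 gives the remaining claims.

*Part (ii).* Write $(\Pi^*,I^*)$ as a convex combination of points of $Z$. All points with positive weight lie on the hyperplane where (6) is an equality. That hyperplane has dimension $m$, so by Carathéodory's theorem at most $m+1$ points are needed.

Each of the corresponding ranking auctions attains $H(\alpha,\lambda)$. By Lemma 2, it almost surely selects a highest score and a contract solving (2). Modify it to select first by $S$ and then by its own ranking. At reports where $\nu_i$ is not concentrated on solutions of (2), substitute a Borel selection of solutions. These changes affect outcomes with probability zero, so they preserve $(\Pi,I)$.

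The result is a shadow-score auction. Raising $v_i$ weakly raises both $S_i$ and $\tau_i$, so its allocation is monotone. Critical values make it dominant-strategy incentive compatible and ex post individually rational, with payoff $\Pi$. If scores are almost surely distinct, all these auctions have the same allocation almost surely. Averaging their contract rules then gives a single optimal auction.

*Part (iii).* Take one bidder with $v$ uniform on $[0,1]$, reliability $a=v$, and one available contract. Split $[0,1]$ into consecutive intervals $J_1,\dots,J_m$ of equal length. Let
$$G=1-3a,\qquad D^k=m\,\mathbf 1\{a\in J_k\},\qquad \psi_k=\frac{k}{m+1}.$$
Always selling is strictly feasible. We have $\Pi=-\int_0^1vy(v)\,dv$, and the constraints require the average of $y$ on $J_k$ to be at least $k/(m+1)$.

Let $z_k>0$ be the midpoint of $J_k$. For nondecreasing $y$,
$$\int_{J_k}vy(v)\,dv\ge z_k\int_{J_k}y(v)\,dv,$$
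with equality only if $y$ is constant almost everywhere on $J_k$. The unique optimum is thus $y=k/(m+1)$ almost everywhere on $J_k$. It takes $m$ values strictly between zero and one. A lottery over $m$ threshold rules takes at most $m-1$ such values on sets of positive measure. ∎

**Proof of Corollary 1.** With $\alpha=1$, problem (2) maximizes $g_i+(\lambda\Delta_i-\sigma_i)w$ over $[0,B_i]$. Apply Theorem 1. ∎

**Proof of Theorem 2.** Let $\pi_j=\mathbb E[x_j]$ and $J=\{j:\pi_j>0\}$. For $c\in\mathbb R^J$, define
$$\Psi(c)=\mathbb E\max_{j\in J}(\bar\varphi_j+c_j)-\pi\cdot c .$$
This function is continuous and is unchanged when a common constant is added to $c$. Moreover,
$$\Psi(c)\ge-\max_j\mathbb E|\bar\varphi_j|+\sum_{j\in J}\pi_j\big(\max_kc_k-c_j\big).$$
It is therefore coercive on $\{\max_kc_k=0\}$ and has a minimizer $c$.

Let $Q(v)$ be the set of maximizers of $\bar\varphi_j+c_j$ over $J$. For each priority order $o$, let $\pi^o$ be the vector of selection probabilities when $o$ breaks ties. The directional derivative of $\Psi$ at $c$ is nonnegative in every direction $z$. By dominated convergence, this says
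$$z\cdot\pi\le\mathbb E\max_{j\in Q(v)}z_j=\max_o z\cdot\pi^o .$$
The equality holds because an order that sorts indices by $z_j$ attains the inner maximum at every $v$. By separation, $\pi$ is a convex combination of the $\pi^o$. Draw the priority order with those weights, and call the resulting allocation $\hat x$.

By Lemma 1 and (1), the original revenue is at most
$$\mathbb E\sum_{j\in J}x_j(\bar\varphi_j+c_j)-\pi\cdot c\le\Psi(c)=\mathbb E\sum_{j\in J}\hat x_j\bar\varphi_j .$$
By the equality case of (1), the right side is the revenue of the handicap auction. If virtual values are strictly increasing, $Q(v)$ is almost surely a singleton. The displayed inequality is then strict unless $x=\hat x$ almost surely.

Finally, Lemma 1 and independence give, in both mechanisms,
$$\Pr(i\text{ wins},\ a_i\in C)=\pi_i\Pr(a_i\in C)$$
for every Borel set $C$. Draw the new contract from the original conditional law given the winner and its reliability. The joint laws then coincide. ∎

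### A.2 Performance bonds

**Proof of Lemma 4.** Consider all allocation and contract rules, without bidder incentive constraints. They are kernels from $\prod_iT_i$ to the disjoint union of $\{0\}$ and the $W_i$. By Fact 1, their pairs $(\Pi,I)$ form a compact convex set.

Maximize $\Pi$ on this set subject to $I\ge\psi$. Separation as in (6), together with Assumption 1, gives $\lambda\ge0$ such that the solution maximizes $\Pi+\lambda\cdot I$ and has $\lambda\cdot(I-\psi)=0$. The solution must almost surely select the highest $S_j^*$ and a contract attaining $h_j$.

The inequality $v_i>p_i(a_i,M_i)$ implies $S_i^*>M_i$, and the converse holds when $v_i>\underline v_i$. Thus $x^*$ has at most one winner. Since scores tie with probability zero, it agrees with the solution almost surely. Use the solution's conditional contract laws $\nu_i$, modified on null events to attain $h_i$ everywhere.

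Under public reliability, the argument of Lemma 1 applies for each fixed $a_i$. Any mechanism with $I\ge\psi$ therefore earns at most
$$\Pi\le\Pi+\lambda\cdot(I-\psi)\le\mathbb E[\max_jS_j^*]-\lambda\cdot\psi .$$
For any choice as in the lemma, $x^*$ with critical prices attains this bound. ∎

**Proof of Theorem 3.** By Assumption 1(c), each $h_i$ is convex and $\ell$-Lipschitz for some $\ell$. It has a Borel subgradient $\eta_i(a)$, namely the slope in $a$ of $G_i+\lambda\cdot D_i$ at a maximizing contract. By Assumption 1(a), $\varphi_i^{-1}$ is Lipschitz. Hence $p_i(\cdot,M)$ is Lipschitz uniformly in $M$, and $U_i^*$ is Lipschitz. Also,
$$U_i^*(v,a)=\int_{\underline v_i}^vX_i^*(s,a)\,ds,$$
where $X_i^*$ is the interim allocation of $x^*$. I omit the bidder index when it is fixed.

*Step 1: sufficiency in (i).* Suppose $U^*$ is convex. Fix $t=(v,a)$ and write $X=X^*(t)$. The function
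$$a'\mapsto\min_{v'}\{U^*(v',a')-Xv'\}$$
is convex and Lipschitz, so it has a subgradient $\xi(t)$ at $a$. At $a'=a$, the minimum is attained at $v'=v$, because $X^*(\cdot,a)$ is nondecreasing. Therefore, for all $(v',a')$,
$$U^*(v',a')\ge U^*(t)+X(v'-v)+\xi(t)\cdot(a'-a).\tag{7}$$
Choose $\xi$ bounded and Borel. If $X=0$, then $U^*(t)=0$, and we may take $\xi(t)=0$.

Use $x^*$ and the contracts of Lemma 4. Charge a winner that reports $t$ the amount
$$v-\frac{U^*(t)+\xi(t)\cdot(Y-a)}{X},$$
or zero if $X=0$. Losers pay nothing. Type $(v',a')$ obtains the right side of (7) by reporting $t$. The mechanism is thus truthful, and it has the allocation, contracts, and rents of the public optimum. It earns $V_{\rm pub}$.

*Step 2: necessity in (i).* Take any truthful mechanism with one observation and $I\ge\psi$. The interim payoff from a fixed report is affine in the bidder's true type. Indeed, the law of $Y$ is affine in its reliability when it wins and does not depend on its reliability when it loses. Its truthful utility $U_i$ is therefore convex on $T_i$.

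For fixed $a$, the envelope formula gives
$$U_i(v,a)=U_i(\underline v_i,a)+\int_{\underline v_i}^vX_i(s,a)\,ds.$$
The seller's payoff is consequently $\Pi-\sum_i\mathbb E\,U_i(\underline v_i,a_i)$. By Lemma 4 and $I\ge\psi$, its shortfall from $V_{\rm pub}$ is at least
$$\mathbb E\Big[\max_jS_j^*-\sum_jx_jS_j^*\Big]+\sum_i\mathbb E\,U_i(\underline v_i,a_i).\tag{8}$$
All terms are nonnegative.

Suppose the shortfalls of a sequence of mechanisms tend to zero. The gap between the two highest scores is almost surely positive, so (8) implies $x^k\to x^*$ in $L^1$. Along a subsequence, $X_i^k\to X_i^*$ and $U_i^k(\underline v_i,a_i)\to0$ almost surely. By independence, $f_i>0$, and the envelope formula, $U_i^k(v,a)\to U_i^*(v,a)$ for every $v$ and almost every $a$.

If $a_i$ has support $A_i$, these points include a dense subset of the relative interior of $T_i$. By Fact 2, the $U_i^k$ converge on that interior to a finite convex function, which is continuous there. It must equal the continuous function $U_i^*$. Continuity then makes $U_i^*$ convex on all of $T_i$. This proves (i).

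*Step 3: exact implementation in (ii) and (iii).* Assume (3), and write $\zeta=\varphi^{-1}$. Let $2\theta$ be the maximum of $(\zeta'')^+$ on the range of $\varphi$. If $\varphi$ is convex, then $\theta=0$.

On $[\varphi(\underline v),\infty)$, the function $\zeta(z)-\theta z^2$ is concave. Its only kink there is at $\varphi(\overline v)$, where the slope falls. Writing $\zeta'_+\ge0$ for the right derivative, we obtain on this half-line
$$\zeta(z')\le\zeta(z)+\zeta'_+(z)(z'-z)+\theta(z'-z)^2 .$$

For $M\ge0$, condition (3) places both $z=M-h(a)$ and $z'=M-h(a')$ in the half-line. Also $z'-z\le-\eta(a)\cdot(a'-a)$ and $|z'-z|\le\ell|a'-a|$. Set
$$\beta(a,M)=\zeta'_+(M-h(a))\,\eta(a),\qquad L=\theta\ell^2 .$$
Then
$$p(a',M)\le p(a,M)-\beta(a,M)\cdot(a'-a)+L|a'-a|^2.\tag{9}$$

Use $x^*$, the contracts of Lemma 4, and payment (4). The right side of (9) is the expected payment of a winner that has reliability $a'$ and reports $a$. Whatever the others report, type $(v',a')$ can therefore earn at most $(v'-p(a',M))^+$. Truth-telling earns exactly this amount. The mechanism attains $V_{\rm pub}$ in dominant strategies, and it uses one observation when all $\varphi_i$ are convex.

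*Step 4: the converse in (ii).* Suppose $\varphi_1$ is not convex. By continuity, it fails to be convex on some interval $[v',v'']$ in the interior of its domain.

Let each $a_i$ be uniform on $[1/2,1]$ and independent of values. Set $\sigma_i=\Delta_i=a_i$, and let $Y$ be the success indicator. Choose constants $g_1$ and $B_1>0$ so that $g_1+B_1a$ ranges over $[-\varphi_1(v''),-\varphi_1(v')]$. For $j\ne1$, set $B_j=0$ and $g_j=-\varphi_j(\hat v_j)$, with $\hat v_j$ interior.

Take $\lambda=2$. Then $h_i(a)=g_i+B_ia$, the maximal bonus attains $h_i$, and (3) holds. Set $\psi=B_1\mathbb E[a_1x_1^*]$. Bidder 1 both wins and loses with positive probability, so $0<\psi<B_1\mathbb E[a_1]$. Assumption 1 therefore holds, and $\lambda=2$ meets the conditions of Lemma 4.

Since $\Pr(M_1=0)>0$, the zero set of $U_1^*\ge0$ is
$$\{(v,a)\in T_1: v\le\varphi_1^{-1}(-g_1-B_1a)\}.$$
If $U_1^*$ were convex, this set would be convex. Then $\varphi_1^{-1}$ would be concave on $[\varphi_1(v'),\varphi_1(v'')]$, so $\varphi_1$ would be convex on $[v',v'']$, a contradiction. Part (i) gives $V_1<V_{\rm pub}$.

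*Step 5: the value in (iii).* Raise every coordinate of $\psi$ by a small $\varepsilon>0$. Assumption 1 still holds. Mixing the public optimum with a strictly feasible rule in the relaxed problem of Lemma 4 shows that the new public value tends to $V_{\rm pub}$ as $\varepsilon\to0$.

Take the scores, prices, and contracts of the new public optimum. Let $\Lambda$ be a Lipschitz constant for all $p_i(\cdot,M)$. For $L>0$, define
$$p^L(a,M)=\min_{b\in A}\{p(b,M)+L|a-b|^2\}+\frac{\Lambda^2}{4L}.$$
Since $Lz^2-\Lambda z\ge-\Lambda^2/(4L)$, we have $p\le p^L\le p+\Lambda^2/(4L)$.

Sell to $i$ when its report satisfies $v_i>p_i^L(a_i,M_i)$. There is at most one winner, because $p^L\ge p$. Let $b$ be a Borel minimizer at the winner's report, and charge
$$p(b,M)+L(Y-b)\cdot(Y'-b)+\frac{\Lambda^2}{4L}.$$
A winner with true reliability $a'$ pays at least $p^L(a',M)$ in expectation, with equality when truthful. Truth-telling is therefore dominant and individually rational.

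As $L\to\infty$, allocations converge pointwise and expected prices converge uniformly to those of the new public optimum. Payoffs and incentives converge by bounded convergence, so $I\ge\psi$ for large $L$. Letting $\varepsilon\to0$ proves $V_2=V_{\rm pub}$. ∎

**Proof of Proposition 1.** By Lemma 1, a truthful mechanism without observations that sells with probability at least $2\kappa$ raises at most
$$\mathbb E\sum_{i\in N}x_i(2v_i-2r)-(1-2r)\Pr(\text{sale})\le\mathbb E(2\max_iv_i-2r)^+-2\kappa(1-2r).$$
The second-price auction with reserve $r$ attains this bound. Its revenue is $\int_r^1(2v-1)2v\,dv=R$.

For (i), let $Q\le B\Pr(\text{sale})$ be the expected promised bonus. It creates incentive $Q/4$ and costs $3Q/4$. Effort requires $Q\ge2\kappa B$, and hence $\Pr(\text{sale})\ge2\kappa$. Reserve $r$ with the full bonus attains both the revenue bound and the cost bound.

For (ii), let $Q$ count only bonuses promised when the winner has $a_i=1$. By Lemma 1, $Q\le B\Pr(\text{sale})/2$. The incentive is $Q/2$ and the cost is at least $Q$. Effort requires $Q\ge\kappa B$, and again $\Pr(\text{sale})\ge2\kappa$, which is impossible for $\kappa>1/2$. For $\kappa\le1/2$, reserve $r$ with the full bonus only after a report of $a_i=1$ attains both bounds.

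For (iii) and the final claim, let $\kappa\in(3/8,11/16]$, so that $\delta\in(0,1/2]$. Assumption 1 holds because $\kappa<3/4$. Take $\lambda=2+4\delta/B$. Then $h_i(1/2)=0$, $h_i(1)=2\delta$, and (3) holds.

A bidder's score is $2z-1$, where $z=v_i+\delta\mathbf 1\{a_i=1\}$. The distribution function of $z$ is $C(z)=z-\delta/2$ on $[1/2,1]$ and $C(z)=(1+z-\delta)/2$ on $[1,1+\delta]$. A bidder with $a_i=1$ wins with total probability
$$\int_{1/2}^{1+\delta}C(z)\,dz=\tfrac38+\tfrac34\delta-\tfrac14\delta^2=\kappa .$$
Thus $\lambda$ meets the conditions of Lemma 4. The bonus cost is $\kappa B$, and revenue is
$$2\int_{1/2}^{1+\delta}(1-C(z)^2)\,dz-2\delta\kappa=\tfrac5{12}-\tfrac34\delta^2+\tfrac13\delta^3 .$$
Virtual values are linear, so Theorem 3(ii) gives $V_1=V_{\rm pub}$.

Finally, if the mechanism in (ii) earned $V_{\rm pub}$, then (8) would force its allocation to equal $x^*$ almost surely. But $X_i^*(v,1)>0=X_i^*(v,1/2)$ for $v\in(1/2-\delta,1/2)$, contrary to Lemma 1. ∎

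## References

Andreyanov, P., I. Krasikov, and A. Suzdaltsev (2026). "Reduced Forms: Feasibility, Extremality, Optimality." arXiv:2602.17812.

Aurenhammer, F., F. Hoffmann, and B. Aronov (1998). "Minkowski-Type Theorems and Least-Squares Clustering." *Algorithmica* 20, 61–76.

Azrieli, Y., C. Chambers, P. Healy, and N. Lambert (2025). "Elicitability." arXiv:2510.00879.

Bu, X., J. Jin, J. Ke, P. Lu, B. Tao, X. Yan, C. Yang, H. Yang, and Z. Zhu (2026). "Auctions with Contract Design." arXiv:2607.13795.

Chaturvedi, A., and V. Martínez-de-Albéniz (2011). "Optimal Procurement Design in the Presence of Supply Risk." *Manufacturing & Service Operations Management* 13, 227–243.

Cowgill, B. (2026). "Contracting for Decision-Relevant Beliefs." arXiv:2609.23285.

Manelli, A. M., and D. R. Vincent (2010). "Bayesian and Dominant-Strategy Implementation in the Independent Private-Values Model." *Econometrica* 78, 1905–1938.

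McAfee, R. P., and P. J. Reny (1992). "Correlated Information and Mechanism Design." *Econometrica* 60, 395–421.

Myerson, R. B. (1981). "Optimal Auction Design." *Mathematics of Operations Research* 6, 58–73.

Nikzad, A. (2022). "Constrained Majorization: Applications in Mechanism Design." *Proceedings of the 23rd ACM Conference on Economics and Computation*.

Pai, M. M., and R. Vohra (2012). "Auction Design with Fairness Concerns: Subsidies vs. Set-Asides." CMS-EMS Discussion Paper 1548, Northwestern University.

Porter, R., A. Ronen, Y. Shoham, and M. Tennenholtz (2002). "Mechanism Design with Execution Uncertainty." *Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence*.

Riordan, M. H., and D. E. M. Sappington (1988). "Optimal Contracts with Public Ex Post Information." *Journal of Economic Theory* 45, 189–199.

Rochet, J.-C. (1987). "A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context." *Journal of Mathematical Economics* 16, 191–200.

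Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Savage, L. J. (1971). "Elicitation of Personal Probabilities and Expectations." *Journal of the American Statistical Association* 66, 783–801.

Vaccari, F. (2026). "Shadow-Score Auctions for Execution Incentives." arXiv:2607.29420.

Warga, J. (1972). *Optimal Control of Differential and Functional Equations*. Academic Press.

Zhang, K. (2026). "Optimal Procurement Design: A Reduced-Form Approach." arXiv:2504.15555.
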